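\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\NIF}{\cF\text{-}\mathit{Filt(NIM)}}
\newcommand{\CF}{\cF\text{-}\mathit{FiltCon(IM)}}

\title{The Cost of Simulating Interactive Differential Privacy\\
with Filters of Noninteractive Mechanisms}
\author{Claude}
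\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how well interactive private mechanisms can be built from
noninteractive ones. Haney et al.\ extend privacy filters to concurrent composition by
simulating interactive mechanisms with a stateful postprocessing of a filter of
noninteractive mechanisms. Their simulation is lossless, but it is tailored to one pair
of datasets. We determine the budget needed when a single postprocessing must serve
$N+1$ pairwise neighboring datasets. For the worst $T$-round $\eps$-DP mechanism with
finite communication, it is $\Theta(\eps\min\{T,N^{1/3}\})$ in pure DP and
$\Theta(\eps^2\min\{T,N^{1/2}\})$ in zCDP, as long as the respective quantity is below a
universal constant. The lower bounds hold for every valid filter. The upper bounds are
exact simulations, with no claim of efficiency. We also give a separation in accuracy.
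For online disjoint counting queries over a universe of size $m$, a filter of
noninteractive mechanisms with pure budget $b\le1$ has optimal error
$\Theta(m^{1/3}/b)$, while one interactive mechanism has error $O(1/b)$.
\end{abstract}

\section{Introduction}

\subsection{Differential Privacy}

Differential privacy limits how much the outcome of an analysis can depend on one
person's data. Let $\cX$ be a set of datasets with a symmetric neighboring relation. A
\emph{$T$-round interactive mechanism} holds a dataset and a secret state, and sends at
most $T$ messages in reply to an adversary's queries. It has \emph{finite communication}
if its queries and answers come from finite sets. A \emph{noninteractive} mechanism sends
one message. The adversary's \emph{view} consists of its coins and the messages it
receives.

\begin{definition}[Privacy measures]
Let $P,P'$ range over the laws of any adversary's view on any two neighboring datasets.
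The mechanism is \emph{$(\eps,\delta)$-DP} if $P(S)\le e^\eps P'(S)+\delta$ for all
events $S$, and \emph{$\eps$-DP} (pure) if this holds with $\delta=0$. It is
\emph{$(\alpha,\eps)$-RDP} if the R\'enyi divergence $D_\alpha(P\|P')$ is at most $\eps$
\cite{Mir}. It is \emph{$\rho$-zCDP} if it is $(\alpha,\alpha\rho)$-RDP for all
$\alpha>1$ \cite{BS}.
\end{definition}

An $\eps$-DP mechanism is $\eps^2/2$-zCDP, and a $\rho$-zCDP mechanism is
$(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP \cite{BS}.

\subsection{Filters and Concurrent Composition}

A \emph{privacy filter} \cite{RRUV} lets an analyst submit mechanisms one at a time, each
labeled with an adaptively chosen privacy-loss parameter. A continuation rule $\cF$ looks
at the labels so far, and either runs the new mechanism with fresh coins or halts. The
filter is \emph{valid} if the whole interaction meets a budget fixed in advance. The
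\emph{sum filter}, which adds the labels, is valid for pure DP \cite{RRUV} and for zCDP
\cite{FZ}. Other rules are studied in \cite{WRRW,Reg,Tran}.

Following Haney et al.\ \cite{Haney}, we write $\NIF$ for a filter of noninteractive
mechanisms. We write $\CF$ when the submitted mechanisms, or \emph{children}, are
interactive and queries to them may be interleaved. Haney et al.\ show that validity of
the first implies validity of the second for $f$-DP \cite{DRS}, which includes pure and
approximate DP. Their proof builds on \cite{VW,Lyu,VZ} and establishes the following
identity.

\begin{theorem}[\cite{Haney}]\label{thm:haney}
Fix an $f$-DP continuation rule $\cF$, a budget, and neighboring datasets $x,x'$. For
children with finite communication, there is an interactive postprocessing $\cP$ such
that $\cP\circ\NIF$ and $\CF$ give every adversary identically distributed views, both on
$x$ and on $x'$.
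\end{theorem}

Here $\cP$ depends on $x$ and $x'$. That is harmless in a privacy proof, but it means
that $\cP$ cannot be deployed. If one $\cP$ worked for all datasets, a library would need
to certify only noninteractive mechanisms and a filter. All interactive behavior could be
left to code that never touches the data. We determine how much budget this stronger form
of Theorem~\ref{thm:haney} requires.

\subsection{Interaction versus Composition}

An $\eps$-DP mechanism with $T$ rounds is an adaptive composition of $T$ mechanisms that
are each $2\eps$-DP, as observed by Beimel, Nissim and Omri \cite{BNO}.

The closest earlier work is that of Joseph, Mao, Neel and Roth \cite{JMNR} in the local
model. They call an $\eps$-DP protocol $k$-compositional if its per-round parameters sum
to at most $k\eps$. They show that making such a protocol sequentially interactive
multiplies the number of i.i.d.\ users by $O(e^\eps k)$, and that the dependence on $k$ is
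nearly tight. Joseph, Mao and Roth \cite{JMR} give an exponential separation. These
results already show that interaction can be stronger than composition. Their parameter
$k$ belongs to a given implementation, whereas we minimize over all implementations. For
instance, the $d$-round histogram protocol in \cite{JMNR} has $k=\Omega(d)$, but all its
answers can be produced by one noninteractive call.

Bun, Steinke and Ullman \cite{BSU} separate offline, online and adaptive queries for
unrestricted mechanisms. Our hard queries are easy in all three models. They become hard
only when the mechanism must be assembled through a filter.

\subsection{Our Results on Simulation by Filters}

Let $\cX_N=\{0,1,\dots,N\}$, with every two datasets neighboring. This describes one
record with $N+1$ possible values while the other records are fixed.
Theorem~\ref{thm:haney} concerns $N=1$. A \emph{simulator} is a stateful postprocessing
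that reaches the data only through a filter and must be correct on every dataset
(Definition~\ref{def:sim}). Throughout, $c$ and $C$ are positive universal constants.

Lossless simulation in pure DP fails already on three datasets
(Proposition~\ref{prop:three}). The loss then grows polynomially.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N,T\ge1$ and $\eps,b\in(0,1]$. In each case below, there is a $T$-round $\eps$-DP
mechanism on $\cX_N$ with finite communication whose simulation with error at most
$\eps/32$ forces the stated inequality.
\begin{enumerate}
\item The filter is a valid pure-DP concurrent filter with budget $b$, and each child
sends at most $r$ messages, where $1\le r\le N$. Then
$b\ge c\,\eps\min\{T/r,(N/r)^{1/3}\}$.
\item The filter runs noninteractive mechanisms, and it is either $(2,b^2)$-RDP, or
$(b,\delta)$-DP with $\delta\le\min\{b^2/8,\eps/32\}$. Then
$b\ge c\,\eps\min\{T^{1/2},N^{1/4}\}$.
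\end{enumerate}
\end{theorem}

Noninteractive children are the case $r=1$ of Part 1. In Part 2 the labels may be in pure
DP, approximate DP, $f$-DP, RDP or zCDP. Our main technical result is that the exponents
$1/3$ and $1/4$ are attained for every pure-DP mechanism, however many rounds it has.

\begin{theorem}[Exact simulation]\label{thm:upper}
Let $\cM$ be an $\eps$-DP interactive mechanism on $\cX_N$ with finite communication.
\begin{enumerate}
\item If $\eps\le cN^{-1/3}$, then $\cM$ has an exact simulator that makes at most one
noninteractive call, and this call is $C\eps N^{1/3}$-DP.
\item If $\eps\le c$, then $\cM$ has an exact simulator whose noninteractive calls have
zCDP parameters summing to at most $C\eps^2N^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The optimal budget]\label{cor:main}
The least budget with which valid filters of noninteractive mechanisms can exactly
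simulate all $T$-round $\eps$-DP mechanisms on $\cX_N$ with finite communication is
\[
\Theta\bigl(\eps\min\{T,N^{1/3}\}\bigr)\ \text{ in pure DP},\qquad
\Theta\bigl(\eps^2\min\{T,N^{1/2}\}\bigr)\ \text{ in zCDP},
\]
in each case provided that the quantity inside $\Theta(\cdot)$ is at most $c$.
\end{corollary}

So round-by-round composition is optimal up to $N^{1/3}$ rounds in pure DP, or $N^{1/2}$
rounds in zCDP, and further rounds cost only a constant factor. For an $(b,\delta)$-DP
budget, converting from zCDP matches Theorem~\ref{thm:lower} only up to a factor
$O(\sqrt{\ln(1/\delta)})$. We do not determine the optimal budget when it exceeds a
constant.

The same exponents govern accuracy at constant budgets. In \emph{online disjoint
counting}, the dataset is a histogram $x\in\mathbb N^m$, and neighbors differ by one
record. The analyst presents up to $T$ pairwise disjoint sets $S_t\subseteq[m]$, one at a
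time, and asks for $\sum_{i\in S_t}x_i$. A mechanism has \emph{error $E\ge1$} if, for
every dataset and fixed query sequence, each answer is within $E$ of the truth with
probability at least $2/3$. By parallel composition \cite{McS}, adding Laplace noise gives
a $b$-DP interactive mechanism with error $O(1/b)$.

\begin{theorem}[Online disjoint counting]\label{thm:count}
Let $b\in(0,1]$. The optimal error of a stateful postprocessing of a valid filter is
\begin{enumerate}
\item $\Theta(\min\{T/r,(m/r)^{1/3}\}/b)$ for pure-DP concurrent filters with budget $b$
whose children send at most $r\le\min\{T,m\}$ messages each;
\item $\Theta(\min\{T^{1/2},m^{1/4}\}/b)$ for zCDP filters of noninteractive mechanisms
with budget $b^2/2$. This lower bound also holds for $(b,\delta)$-DP filters of
noninteractive mechanisms with $\delta\le b^2/(8m)$.
\end{enumerate}
\end{theorem}

\subsection{Proof Strategy}

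For the lower bounds, we split the datasets into $T$ blocks of size $\ell$, and query $t$
asks about a random half of block $t$. Information bought before the query is worth only
$O(b/\sqrt\ell)$. This is a random-sign argument of the kind used in local privacy
\cite{DJW}. Information bought after the query must come from that round's share of the
budget. Balancing the two gives the exponents.

For the upper bounds, we view the likelihood ratios of $\cM$ as a bounded martingale in
$\R^N$ and embed it in Brownian motion. After normalization, its quadratic variation
typically has trace $O(N)$. The simulator buys $\lambda^2$ units of information in every
direction, and buys more whenever a direction is nearly used up. This happens
$O(N/\lambda^2)$ times. The cost is $\lambda^2+N/\lambda^2$ in zCDP and
$\lambda+N/\lambda^2$ in pure DP. The purchase rule resembles the matrix-tracking
protocol of Ghashami, Phillips and Li \cite{GPL}. The simulator releases its information
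gradually by the Gaussian case of Eldan's stochastic localization \cite{Eld}. In pure DP
we also use the fact that a weak mechanism is a rare use of a stronger one
\cite{BBGN,JMNR}.

This fails on rare paths with large quadratic variation, and a filter allows no overdraft
on rare paths. To get an exact simulation, the simulator works only with constant
probability and otherwise keeps its budget. Runs that have spent their budget are steered
away from the paths on which more work will be needed. On those paths, runs with a full
budget take over (Lemma~\ref{lem:restart}).

\section{Simulation by a Filter}

\subsection{Preliminaries}

\begin{definition}[Simulator]\label{def:sim}
A \emph{simulator} is a randomized state machine that does not receive the dataset.
Between receiving a query and answering it, it may exchange finitely many messages with a
filter. Submitting a noninteractive mechanism is a \emph{call}. The simulator has
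\emph{error $\eta$} for $\cM$ if, for every dataset and adversary, the view is within
total variation distance $\eta$ of the view against $\cM$. It is \emph{exact} if $\eta=0$.
\end{definition}

This is the person-in-the-middle postprocessing of \cite{Haney}. It may depend on $\cM$,
hide its state from the adversary, use real numbers, and take unbounded time. A simulator
can predict the filter's decisions, so we assume that it is never rejected. With finite
communication, the probability of a transcript is the adversary's probability of the
queries times the mechanism's probability of the answers given those queries. Exactness
can therefore be checked on fixed query sequences.

Validity constrains every accepted sequence of mechanisms. Let $x_1,\dots,x_N$ be
neighbors of a dataset $x_0$. For a call $\cN$, put
\[
h(\cN)^2=\max_{y}\int\Bigl(\sqrt{d\cN(x_y)}-\sqrt{d\cN(x_0)}\Bigr)^2 .
\]

\begin{lemma}\label{lem:valid}
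\hfill
\begin{enumerate}
\item The labels accepted by a valid pure-DP filter with budget $b$ satisfy
$\sum_k\eps_k\le b$.
\item Let $b\le1$. If a filter of noninteractive mechanisms is $(2,b^2)$-RDP, or
$(b,\delta)$-DP with $\delta\le b^2/8$, then every accepted sequence satisfies
$\sum_kh(\cN_k)^2\le b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, submit the same labels with randomized response on the bit $\one[x=x_0]$. The
largest privacy loss is then $\sum_k\eps_k$.

For Part 2, let $y_k$ attain $h(\cN_k)$. Let $\cN_k'$ output $\cN_k(x_0)$ on $x_0$, and
$\cN_k(x_{y_k})$ on every other dataset. It satisfies the label of $\cN_k$, so the filter
accepts $\cN_1',\cN_2',\dots$. The resulting views $P,P'$ on $x_0,x_1$ are product
measures. Hence
\[
\int\sqrt{dP\,dP'}=\prod_k\bigl(1-h(\cN_k)^2/2\bigr)\le
\exp\Bigl(-\tfrac12\sum_kh(\cN_k)^2\Bigr).
\]
In the RDP case the left side is $e^{-D_{1/2}/2}\ge e^{-D_2/2}\ge e^{-b^2/2}$. In the
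other case $(P,P')$ is a postprocessing of $(b,\delta)$-randomized response \cite{KOV}.
The left side is then at least $(1-\delta)/\cosh(b/2)\ge e^{-2\delta-b^2/8}\ge
e^{-b^2/2}$.
\end{proof}

\subsection{Three Datasets}

\begin{proposition}\label{prop:three}
For every $\eps>0$, some two-round $\eps$-DP mechanism on $\cX_2$ has no exact simulator
over a valid pure-DP filter of noninteractive mechanisms with budget $\eps$.
\end{proposition}

\begin{proof}
For $i\in\cX_2$, let $u_i^\pm\in\R^3$ equal $e^{\pm\eps}$ in coordinate $i$ and $1$
elsewhere. Each of the triples $(u_i^+)_i$ and $(u_i^-)_i$ is a basis whose cone has
$(1,1,1)$ in its interior. Choose a nonconstant vector $p$ so that $p$ and $\one-p$ lie in
both cones. The first answer is a bit whose probability vector $p'$ is $p$ or $\one-p$.
The second query is a sign. Writing $p'=\sum_ic_iu_i^\pm$, the mechanism answers $i$ with
probability $c_iu_i^\pm(x)/p'(x)$. Each transcript has a probability vector
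$c_iu_i^\pm$, so the mechanism is $\eps$-DP.

Suppose an exact simulator exists. Let $L_t(x)$ be the likelihood ratio, against dataset
$0$, of the outputs of its calls in round $t$. Write $\osc L=\ln(\max L/\min L)$. By
Lemma~\ref{lem:valid}, $\osc L_1+\osc L_2\le\eps$. Let the second query be $+$, and
condition on the answer $i$. The average of $L_1L_2$ is proportional to $u_i^+$, which
has the largest permitted ratio $e^\eps$ between coordinate $i$ and each other coordinate.
So $L_1L_2$ has these ratios almost surely. This forces $\ln(L_1(i)/L_1(j))=\osc L_1$ for
both $j\ne i$. Thus the two smallest entries of $L_1$ are almost surely equal. The query
$-$ shows the same for the two largest. The law of $L_1$ does not depend on the second
query, so $L_1$ is almost surely constant across datasets. The first answer then does not
depend on the data, contradicting the choice of $p$.
\end{proof}

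\section{Lower Bounds for Valid Filters}

Let $x_1,\dots,x_N$ be neighbors of $x_0$ in any dataset space. Fix disjoint blocks
$I_1,\dots,I_T\subseteq[N]$ of size $\ell$, and draw independent uniform signs $\sigma_y$.
Let query $t$ be a function of $\sigma^t=(\sigma_y)_{y\in I_t}$. Let $\phi_t\in[-1,1]$ be
a function of $\sigma^t$ and of the simulator's answer in round $t$. Writing $\E_y$ for
expectation on dataset $x_y$, define
\[
\Adv=\frac1{T\ell}\sum_{t=1}^T\sum_{y\in I_t}
\bigl(\E_y[\sigma_y\phi_t]-\E_0[\sigma_y\phi_t]\bigr).
\]

\begin{lemma}\label{lem:adv}
Let $b\le1$.
\begin{enumerate}
\item Over a valid pure-DP concurrent filter with budget $b$ whose children send at most
$r$ messages each, $\Adv\le2b/\sqrt\ell+6rb/T$.
\item Over a filter as in Lemma~\ref{lem:valid}(2),
$\Adv\le2b/\sqrt\ell+36b/\sqrt T+2\delta$, with $\delta=0$ in the RDP case.
\end{enumerate}
\end{lemma}

\begin{proof}
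Fix $t$. Let $H$ be everything the simulator has seen before query $t$, including its
coins, and let $P_y$ be the law of $H$ on $x_y$. Then $H$ is independent of $\sigma^t$.
It is also the view of an adversary against the filter. Hence there are functions
$L_y(H)\ge0$ with
\[
\|P_y-L_yP_0\|_1\le2\delta,\qquad \E_0(L_y-1)^2\le4b^2 .
\]
In the RDP case take the density, for which $\E_0(L_y-1)^2\le e^{b^2}-1$. Otherwise clip
the density to $[e^{-b},e^b]$. In Part 1 we have $\delta=0$ and $L_y\le3$. In all cases
$\E_0L_y^2\le9$.

Let $g_y(H,\sigma^t)$ be the mean of $\phi_t$ when round $t$ is run from $H$ on $x_y$.
Then
\[
\E_y[\sigma_y\phi_t]-\E_0[\sigma_y\phi_t]\le
\E_0[\sigma_y(L_y-1)g_0]+\E_0[L_y|g_y-g_0|]+2\delta .
\]
Since $|g_0|\le1$ and the signs are independent of $H$, the first term averages over
$y\in I_t$ to at most
\[
\E_0\Bigl|\frac1\ell\sum_{y\in I_t}\sigma_y(L_y-1)\Bigr|\le\frac{2b}{\sqrt\ell}.
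\]
For the second term, $|g_y-g_0|\le2\Delta$, where $\Delta=\Delta(H,\sigma^t,y)$ is the
total variation distance between the two runs of round $t$.

\emph{Part 1.} The likelihood ratio of an $\eps_k$-DP child's transcript lies in
$[e^{-\eps_k},e^{\eps_k}]$ both before and after each message. The conditional laws of
that message on $x_0$ and $x_y$ are therefore within a factor $e^{2\eps_k}$, and so
within total variation distance $\eps_k$. Charge $\eps_k$ for each such message, and let
$G_t$ be the total charge in round $t$. Coupling the runs message by message gives
$\Delta\le\E_0[G_t\mid H,\sigma^t]$. The second term is thus at most $6\E_0G_t$. By
Lemma~\ref{lem:valid}, $\sum_tG_t\le rb$.

\emph{Part 2.} Let $V_t$ be the conditional expectation on $x_0$, given $(H,\sigma^t)$,
of $\sum h(\cN_k)^2$ over the calls in round $t$. By Lemma~\ref{lem:valid}, $V_t\le1$ and
$\sum_t\E_0V_t\le b^2$. We claim that $\Delta\le6\sqrt{V_t}$.

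Condition on $(H,\sigma^t)$ and run the round on $x_0$. Let $r_k$ be the square root of
the density of the absolutely continuous part of $\cN_k(x_y)$ with respect to
$\cN_k(x_0)$, evaluated at the output. Given the past, $0\le\E(1-r_k)\le h(\cN_k)^2/2$
and $\E(1-r_k)^2\le h(\cN_k)^2$. Put $R_k=r_1\cdots r_k$. Let $\tau$ be the first $k$
with $R_k>2$, or the last call if there is none. Then
\[
\Delta=\E(1-R_{\mathrm{last}}^2)_+\le2\E(1-R_{\mathrm{last}})_+\le2\E|R_\tau-1| .
\]
In the sum $R_\tau-1=\sum_{k\le\tau}R_{k-1}(r_k-1)$, each $R_{k-1}$ is at most $2$. Its
predictable part has expected absolute value at most $V_t$, and its martingale part has
second moment at most $4V_t$. So $\Delta\le2(V_t+2\sqrt{V_t})\le6\sqrt{V_t}$.

By Cauchy--Schwarz, the second term is at most $36\sqrt{\E_0V_t}$. This averages over $t$
to at most $36b/\sqrt T$.
\end{proof}

We may use only $T'\le T$ rounds, with $\ell=\lfloor N/T'\rfloor$. Take
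$T'=\min\{T,\lfloor(Nr^2)^{1/3}\rfloor\}$ in Part 1, where $r\le N$, and
$T'=\min\{T,\lfloor\sqrt N\rfloor\}$ in Part 2. The two bounds become
\begin{equation}\label{eq:adv}
\Adv\le\frac{15b}{\min\{T/r,(N/r)^{1/3}\}}
\qquad\text{and}\qquad
\Adv\le\frac{54b}{\min\{T^{1/2},N^{1/4}\}}+2\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use these blocks with $x_y=y$. In round $t$, the mechanism receives $\sigma^t$ and returns
an independent random sign. Its mean is $\eps\sigma_x/4$ if $x\in I_t$, and $0$
otherwise. Every transcript has likelihood ratio in $[1-\eps/4,1+\eps/4]$ against dataset
$0$, so the mechanism is $\eps$-DP on $\cX_N$. With $\phi_t$ equal to the answer, it has
$\Adv=\eps/4$. A simulator with error $\eps/32$ therefore has $\Adv\ge\eps/8$. Since
$2\delta\le\eps/16$, the theorem follows from \eqref{eq:adv}.
\end{proof}

Applying this mechanism to the first record gives the same lower bounds on
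$\{0,\dots,N\}^n$ for every $n$.

\section{Tools for Exact Simulation}

\subsection{A Continuous-Time Description}

Let $\cM$ be $\eps$-DP on $\cX_N$ with finite communication. By sending answers bit by bit
in reply to dummy queries, we may assume that every answer is a bit and that the number
of rounds is fixed. Let $Q$ be the behavior of $\cM$ on dataset $0$. A
\emph{$Q$-martingale} assigns a vector $X(v)\in\R^N$ to each possible partial transcript
$v$, so that
\[
X(\text{empty})=0,\qquad X(v)=\sum_aQ(a\mid v,q)\,X(vqa)\quad\text{for every query }q .
\]
Let $1+X_y(v)$ be the likelihood ratio of $v$ on dataset $y$ against dataset $0$. This $X$
is a $Q$-martingale with $\|X(v)\|_\infty\le e^\eps-1$, and together with $Q$ it
determines $\cM$. From now on, $X$ is any $Q$-martingale with
$\|X(v)\|_\infty\le\theta$ for all $v$, where $0<\theta\le1/24$.

Fix a query sequence and a standard Brownian motion $B$. We use Skorokhod's embedding.
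Suppose a round begins at time $s_0$ with transcript $v$ and query $q$, and let
$p=Q(1\mid v,q)$. The round ends with answer $1$ when $B_s-B_{s_0}$ reaches $1-p$, or with
answer $0$ when it reaches $-p$, whichever comes first. If $p\in\{0,1\}$, it takes no
time. During the round put
\[
X_s=X(v)+(B_s-B_{s_0})\bigl(X(vq1)-X(vq0)\bigr).
\]
The answers have law $Q$. The process $X_s$ is a continuous martingale that agrees with
$X(\cdot)$ at the ends of rounds, and $\|X_s\|_\infty\le\theta$. Write
$dX_s=2\theta f_s\,dB_s$, so that $\|f_s\|_\infty\le1$. All processes stop when the last
round ends. A process is \emph{causal} if it is computed from the past of $(B,f)$ by a
rule that does not otherwise depend on the queries. We write $[\,\cdot\,]$ for quadratic
variation.

\subsection{Plans}

We describe a simulator by the conditional law of its hidden state given the Brownian
path, on dataset $0$. The \emph{likelihood vector} $\Lambda\in(0,\infty)^N$ of a call
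lists the likelihood ratios of its output on datasets $1,\dots,N$ against dataset $0$.
Every positive random vector with mean $\one$ is the likelihood vector of a call: on
dataset $y$, output $\Lambda$ with its law reweighted by $\Lambda_y$.

\begin{definition}[Plan]
A \emph{state} is a pair $(L,d)$, where $L$ is the coordinatewise product of the
likelihood vectors of the calls so far and $d$ is their total cost. Let $\iota$ be the
point mass at the \emph{idle} state $(\one,0)$. A \emph{call step} is a Markov kernel on
states that chooses a call, or none, and updates the state using an output drawn on
dataset $0$.

A \emph{plan} is a causal process $\pi_s$ of probability measures on states. It starts at
$\iota$, undergoes causally chosen call steps at almost surely finitely many stopping
times, and is a measure-valued martingale between those times. Its \emph{mean} is
$Y_s=\int(L-\one)\,d\pi_s$.
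\end{definition}

The cost of a call will be its zCDP parameter in Section~\ref{sec:zcdp}, and simply $1$ in
Section~\ref{sec:pure}. A call step can be applied to a part $\mu\le\pi$ of a measure, by
applying it with probability $d\mu/d\pi$.

\begin{lemma}[Plans give simulators]\label{lem:plan}
Suppose a plan has bounded mean and its states have cost at most $d$. Then some simulator
spends at most $d$ and, on any fixed query sequence, produces each complete transcript $v$
with probability $Q(v)$ on dataset $0$, and with probability
$Q(v)\,(1+\E[Y_{\mathrm{end}}\mid v]_y)$ on dataset $y$.
\end{lemma}

\begin{proof}
The simulator keeps a path and a state. On dataset $0$, it maintains the invariant that
the path is Brownian and that the state has conditional law $\pi_s$ given the path. It
carries out call steps by making real calls, which preserves the invariant.

To advance to the next call step or the end of the round, whichever comes first, it
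considers the following joint law. Draw the next piece of the path as Brownian motion, and
then draw a state from the resulting value of $\pi$. By the martingale property, the
marginal of this state is the current value of $\pi$. The simulator samples the piece from
its conditional law given the state that it actually holds. This preserves the invariant,
and by causality it uses no future query. When a round ends, the simulator returns that
round's answer.

On dataset $0$ the run ends almost surely, and the answers have law $Q$. Only the calls
touch the data. So on dataset $y$, the record of any finite number of steps has density
$L_y$ with respect to its law on dataset $0$. The cost bound therefore holds on $y$ as
well. The probability of ending with transcript $v$ is
$\E_0[L_y\one_v]=Q(v)(1+\E[Y_{\mathrm{end}}\mid v]_y)$. The mean is a bounded martingale
that call steps do not change, so $\E Y_{\mathrm{end}}=0$. These probabilities thus sum to
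one, and the run ends almost surely on $y$ too.
\end{proof}

\subsection{Restarting without Further Cost}

The next lemma shows that a plan only has to work until some nonnegative martingale
doubles.

\begin{lemma}[Restarting]\label{lem:restart}
Let $\gamma\ge0$. Suppose a causal rule provides, from any stopping time $\tau$,
\begin{enumerate}
\item a continuous nonnegative local martingale $U$ with $U_\tau=1$, and
\item a plan $\pi'$ that starts at time $\tau$, runs until $U$ reaches $2$ or the
interaction ends, and whose mean stays within $6\gamma\theta$ of $6(X_s-X_\tau)$ in
$\|\cdot\|_\infty$.
\end{enumerate}
Then there is a plan for the whole interaction with
$\|Y_s-X_s\|_\infty\le3\gamma\theta$ at all times. Each of its states is idle, or is a
state of one of the plans $\pi'$, or results from a single call with
$\|\Lambda-\one\|_\infty\le6\theta$.
\end{lemma}

\begin{proof}
Divide time into epochs, starting at time $0$. An epoch that begins at $\tau$ ends when
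its process $U$ reaches $2$, and the next epoch begins then. Within an epoch, $w=2-U$ is a
martingale with values in $[0,2]$ that starts at $1$. It reaches $0$ with conditional
probability at most $1/2$, so there are almost surely finitely many epochs.

In each epoch define a second plan $\pi''$. At time $\tau$ it makes one call with
$\Lambda=\one+6\zeta X_\tau$, where $\zeta$ is a uniform sign. At time $s$ it gives
$\zeta$ the mean $1-w_s\in[-1,1]$. So $\pi''$ has mean $6(1-w_s)X_\tau$.

Let $\nu$ be the value of $(\pi'+\pi'')/2$ at the end of the previous epoch, with
$\nu=\iota$ in the first epoch. Put
\begin{equation}\label{eq:mix}
\pi_s=\frac16\,\pi_s'+\frac16\,\pi_s''+\frac{w_s}3\,\nu+\frac{2-w_s}3\,\iota .
\end{equation}
This is a probability measure. It is a martingale between the call steps of $\pi'$ and
$\pi''$, since $\nu$ and $\iota$ are constant during the epoch. At the start of the epoch,
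before any calls, it equals $\frac13\nu+\frac23\iota$. When $w$ reaches $0$, it has the
same form with the next epoch's $\nu$. The epochs therefore join into one plan, with the
states claimed.

The first two terms of \eqref{eq:mix} contribute $X_s-w_sX_\tau$ to the mean, up to error
$\gamma\theta$. Apply this at the end of the previous epoch, where $w=0$. It shows that
$\frac13\nu$ contributes $X_\tau$, up to error $\gamma\theta$. (In the first epoch both
are $0$.) So the third term contributes $w_sX_\tau$, up to error $2\gamma\theta$. The last
term contributes $0$.
\end{proof}

For an epoch that begins at $\tau$, put
\[
D_s=\frac{X_s-X_\tau}{2\theta}=\int_\tau^sf\,dB,\qquad
U^{(1)}=\frac1N\sum_{i=1}^N\cos(D_i)\,e^{[D_i]/2}.
\]
By It\^o's formula, $U^{(1)}$ is a continuous local martingale that starts at $1$. Since
$|D_i|\le1$, we have $\cos D_i\ge1/2$. So $U^{(1)}$ is positive, and
\begin{equation}\label{eq:tail}
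\sum_ie^{[D_i]/2}\le8N\qquad\text{as long as }U^{(1)}\le4 .
\end{equation}

\subsection{Buying and Releasing Information}

\begin{lemma}[Online covering]\label{lem:cover}
Let $g_s$ be a bounded measurable path in $\R^N$, and let
$A_s=\int_\tau^sgg^\top$. Suppose that $\sum_ie^{(A_s)_{ii}/2}\le8N$ at all times
considered. For every $\lambda>0$, there is an online rule that buys vectors
$v_1,v_2,\ldots\in\R^N$ with weights $\omega_j\ge1$ so that, at all times,
\begin{enumerate}
\item $\Sigma_s:=\lambda^2I+\sum_jv_jv_j^\top-A_s\succeq\frac12\lambda^2I$;
\item $\sum_j\omega_j\le C_0N/\lambda^2$, for a universal constant $C_0$;
\item $\sum_jv_j(i)^2/\omega_j\le1$ for every $i$, and in particular
$\|v_j\|_\infty\le\sqrt{\omega_j}\le\omega_j$.
\end{enumerate}
The sums are over the vectors bought so far.
\end{lemma}

\begin{proof}
Split $g$ into layers $g^{(k)}_i=g_i\one[k-1\le A_{ii}<k]$ for $k\ge1$, and put
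$A^{(k)}=\int g^{(k)}g^{(k)\top}$. The diagonal entries of $A^{(k)}$ are at most $1$, and
at most $8Ne^{-(k-1)/2}$ of them are nonzero. By Cauchy--Schwarz and $\sum k^{-2}\le2$, we
have $A\preceq\sum_k2k^2A^{(k)}$.

For each $k$, maintain the residual $R^{(k)}=A^{(k)}-\sum uu^\top$, where the sum is over
the vectors extracted from layer $k$. Whenever $R^{(k)}$ has the eigenvalue
$\lambda^2/(8k^4)$, extract a corresponding eigenvector $u$ with
$\|u\|_2^2=\lambda^2/(8k^4)$. Then buy $v=\sqrt2\,ku$ with weight $\omega=4k^4$. This
keeps $0\preceq R^{(k)}\preceq\lambda^2I/(8k^4)$. Hence
\[
A\preceq\sum_jv_jv_j^\top+\sum_k\frac{\lambda^2}{4k^2}I
\preceq\sum_jv_jv_j^\top+\frac{\lambda^2}2I ,
\]
which is Part 1. Comparing traces, layer $k$ has at most $64k^4e^{-(k-1)/2}N/\lambda^2$
extractions. This gives Part 2 with $C_0=256\sum_kk^8e^{-(k-1)/2}$. Comparing diagonals,
$\sum u(i)^2\le1$ within each layer. The sum in Part 3 is therefore at most
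$\sum_k1/(2k^2)\le1$.
\end{proof}

Now let $g$ be causal, and run this rule. At most $J=\lfloor C_0N/\lambda^2\rfloor$
vectors are bought. Let $V_s$ be the $N\times(N+J)$ matrix $(\lambda I,v_1,v_2,\dots)$,
with zero columns for the vectors not yet bought.

\begin{lemma}[Gradual release]\label{lem:gauss}
There are continuous causal processes $\mu_s\in\R^{N+J}$ and $0\preceq\Gamma_s\preceq I$,
starting at $0$ and $I$, with the following properties.
\begin{enumerate}
\item The Gaussian law $\mathsf N(\mu_s,\Gamma_s)$ is a measure-valued martingale, and
$\mu$ is a martingale with $[\mu_k]=1-\Gamma_{kk}\le1$.
\item $V_s\mu_s=\int_\tau^sg\,dB$ and $V_s\Gamma_sV_s^\top=\Sigma_s$.
\item Until $v_j$ is bought, coordinate $N+j$ is a standard normal independent of the
others.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=V^\top\Sigma^{-1}g$, which is bounded by Lemma~\ref{lem:cover}. Define
\[
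\Gamma_s=\Bigl(I+\int_\tau^szz^\top\Bigr)^{-1},\qquad\mu_s=\int_\tau^s\Gamma z\,dB .
\]
Then $d\Gamma=-\Gamma zz^\top\Gamma\,ds$, so $\mu$ has quadratic variation matrix
$I-\Gamma$. By It\^o's formula, the characteristic function
$\exp(\mathrm i\,\xi^\top\mu-\frac12\xi^\top\Gamma\xi)$ is a bounded local martingale for
every $\xi$. This proves Part 1. Part 3 holds because $z_{N+j}=0$ until $v_j$ is bought.

Between purchases, both $V\Gamma V^\top$ and $\Sigma$ solve the differential equation
$\dot R=-R\,\Sigma^{-1}gg^\top\Sigma^{-1}R$, which is locally Lipschitz in $R$. Both start
at $\lambda^2I$, and by Part 3 both increase by $v_jv_j^\top$ at a purchase. So they are
equal. It follows that $V\,d\mu=V\Gamma V^\top\Sigma^{-1}g\,dB=g\,dB$. A purchase does not
change $V\mu$, again by Part 3.
\end{proof}

\section{Exact Simulation for zCDP and Pure DP}

\subsection{Simulation for zCDP}\label{sec:zcdp}

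\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 2]
Let $X$ be the $Q$-martingale of $\cM$, with $\theta=e^\eps-1\le1/24$. We verify the
hypothesis of Lemma~\ref{lem:restart} with $U=U^{(1)}$ and $\gamma=0$. Put
$\kappa=24\theta$ and $g_i=f_i/(2(1+12\theta D_i))$. Then $|g_i|\le|f_i|$, so
\eqref{eq:tail} lets us apply Lemmas~\ref{lem:cover} and~\ref{lem:gauss} to $g$, with
$\lambda=N^{1/4}$. Moreover $d(1+12\theta D_i)=(1+12\theta D_i)\,\kappa g_i\,dB$, so
\begin{equation}\label{eq:exp}
1+12\theta D_i=\exp\Bigl(\kappa\int_\tau^sg_i\,dB-\frac{\kappa^2}2A_{ii}\Bigr).
\end{equation}

The plan $\pi'$ uses Gaussian mechanisms with unit variance. At time $\tau$ it calls the
one with mean $\kappa\lambda e_x\in\R^N$ on dataset $x$, where $e_0=0$. When $v_j$ is
bought, it calls the scalar one with mean $\kappa v_j(x)$, where $v_j(0)=0$. A Gaussian
mechanism with unit variance and sensitivity $S$ is $S^2/2$-zCDP \cite{BS}. The total cost
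is therefore at most
\[
\kappa^2\lambda^2+2\kappa^2\sum_j\|v_j\|_\infty^2\le(1+2C_0)\,\kappa^2\sqrt N .
\]
If $W$ collects the outputs, the state has
$L_i=\exp(\kappa(VW)_i-\frac12\kappa^2(VV^\top)_{ii})$. Let $\pi_s'$ be the law of the
state when $W\sim\mathsf N(\mu_s,\Gamma_s)$. By Lemma~\ref{lem:gauss}, each purchase is a
call step and $\pi'$ is a martingale in between. Also,
\[
\int L_i\,d\pi_s'=\exp\Bigl(\kappa(V\mu)_i+\frac{\kappa^2}2(\Sigma-VV^\top)_{ii}\Bigr)
=1+12\theta D_i
\]
by \eqref{eq:exp}. So $\pi'$ has mean exactly $6(X_s-X_\tau)$.

Lemma~\ref{lem:restart} now gives a plan with mean $X_s$. Its additional calls are
$O(\theta)$-DP, and hence $O(\theta^2)$-zCDP. Lemma~\ref{lem:plan} turns this plan into an
exact simulator with budget $O(\eps^2\sqrt N)$.
\end{proof}

\subsection{Simulation for Pure DP}\label{sec:pure}

Gaussian likelihood ratios are unbounded, so they cannot be used in pure DP. We replace
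them by bounded variables, and first settle for an approximation of $X$. Put
$\lambda=C_1N^{1/3}$, where $C_1=\max\{324^2,C_0^{1/3}\}$. Then
$C_0N/\lambda^2\le\lambda$ and $2\ln(8N)\le\lambda$.

\begin{lemma}\label{lem:half}
Suppose $216\theta\lambda\le1/4$. There is a simulator that makes at most one call, with
$\|\Lambda-\one\|_\infty\le216\theta\lambda$, and behaves as $Q$ on dataset $0$. Its
$Q$-martingale $X'$ satisfies $\|X'(v)-X(v)\|_\infty\le\theta/2$ for all $v$.
\end{lemma}

\begin{proof}
In an epoch, apply Lemmas~\ref{lem:cover} and~\ref{lem:gauss} with $g=f$ until $U^{(1)}$
reaches $4$. Write $M_j=\mu_{N+j}$. Then $\sum_j\omega_j\le\lambda$, and for $i\le N$,
\begin{equation}\label{eq:split}
D_i=\lambda\mu_i+\sum_jv_j(i)M_j .
\end{equation}

\emph{Ending the epoch.} Cut each $M_j$ into pieces. The first piece begins when $v_j$ is
bought. A piece is completed, and the next begins, when its increment reaches $\pm1$. Let
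$n_j$ be the number of completed pieces, and let $\Delta_j$ be the increment of the
current one. Both $n_j+\Delta_j^2-[M_j]$ and $M_j^2-[M_j]$ are continuous local
martingales that start at $0$. Hence so is $U^{(2)}-1$, where
\[
U^{(2)}=1+\frac1{2\lambda}\sum_j\omega_j\bigl(n_j+\Delta_j^2+M_j^2-2[M_j]\bigr)
\ \ge\ \frac1{2\lambda}\sum_j\omega_j(n_j+M_j^2).
\]
The inequality uses $[M_j]\le1$. Take $U=(U^{(1)}+U^{(2)})/2$. Both terms are nonnegative,
so both are at most $4$ until $U$ reaches $2$. Throughout the epoch, \eqref{eq:tail} holds
and
\begin{equation}\label{eq:pieces}
\sum_j\omega_j(n_j+M_j^2)\le8\lambda .
\end{equation}

\emph{The plan.} The plan $\pi'$ moves portions of its mass out of the idle state, each by
a single call.
\begin{itemize}
\item At time $\tau$, mass $1/2$ makes the call with
$\Lambda_i=1+24\theta\lambda\sqrt e\,\sin W_i$, where $W$ is standard normal. At time $s$
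this portion has $W\sim\mathsf N(\mu_s,\Gamma_s)$. It contributes
$12\theta\lambda\sin(\mu_i)e^{[\mu_i]/2}$ to coordinate $i$ of the mean.
\item When a piece of $M_j$ begins, mass $\omega_j/(18\lambda)$ makes the call with
$\Lambda=\one+216\theta\lambda\,\zeta v_j/\omega_j$, where $\zeta$ is a uniform sign.
Afterwards the mean of $\zeta$ is the increment of that piece, frozen once the piece is
completed. Together, the pieces of $M_j$ contribute $12\theta v_jM_j$.
\end{itemize}
By \eqref{eq:pieces}, the pieces use total mass at most
$\sum_j\omega_j(1+n_j)/(18\lambda)\le1/2$. So there is always enough idle mass, and there
are finitely many call steps. Every call has
$\|\Lambda-\one\|_\infty\le216\theta\lambda$.

\emph{The error.} Apply Cauchy--Schwarz and Lemma~\ref{lem:cover}(3) to
\eqref{eq:split}, first to the values and then to the integrands. Using
\eqref{eq:pieces} and $[D_i]\le2\ln(8N)\le\lambda$, we get
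\[
\lambda|\mu_i|\le1+\sqrt{8\lambda}\le4\sqrt\lambda,\qquad
\lambda^2[\mu_i]\le2[D_i]+2\sum_j\omega_j[M_j]\le4\lambda .
\]
For $t\in[0,1]$ we have $|e^{t/2}\sin u-u|\le|u|t+|u|^3/6$. Therefore
\[
\lambda\bigl|\sin(\mu_i)e^{[\mu_i]/2}-\mu_i\bigr|\le\frac{27}{\sqrt\lambda}\le\frac1{12}.
\]
By \eqref{eq:split}, the mean of $\pi'$ is within $\theta$ of
$12\theta D_s=6(X_s-X_\tau)$.

Lemma~\ref{lem:restart} with $\gamma=1/6$ gives a plan whose states involve at most one
call and whose mean stays within $\theta/2$ of $X_s$. Lemma~\ref{lem:plan} gives the
simulator and the bound on complete transcripts. The bound on partial transcripts follows
by averaging.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 1]
Let $X$ be the $Q$-martingale of $\cM$. Put $\theta=e^\eps-1$ and
$\beta=216\theta\lambda$, and choose $c$ so that $\beta\le1/4$. The residual $X-X'$ in
Lemma~\ref{lem:half} is a $Q$-martingale bounded by $\theta/2$, so the lemma applies to it
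again. Repeating this gives $X=\sum_{k\ge1}X^{(k)}$. Here $X^{(k)}$ belongs to a one-call
simulator $\cP_k$ with $\|\Lambda-\one\|_\infty\le2^{1-k}\beta$.

A one-call simulator has $Q$-martingale $v\mapsto\E_0[\Lambda-\one\mid v]$, where
$\Lambda=\one$ if no call is made. Modify the call of $\cP_k$ so that its output has the
same law on dataset $0$ but has likelihood vector $\one+2^k(\Lambda-\one)$. Nothing
changes on dataset $0$, so the $Q$-martingale becomes $2^kX^{(k)}$.

The final simulator secretly picks $k$ with probability $2^{-k}$ and runs the modified
$\cP_k$. It behaves as $Q$ on dataset $0$, and its $Q$-martingale is $\sum_kX^{(k)}=X$. So
it is exact. Its call has $\|\Lambda-\one\|_\infty\le2\beta$, and is therefore DP on
$\cX_N$ with parameter $\ln\frac{1+2\beta}{1-2\beta}\le5\beta=O(\eps N^{1/3})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bounds follow from Theorem~\ref{thm:lower} with $r=1$, since $b^2/2$-zCDP
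implies $(2,b^2)$-RDP. They hold trivially if $b>1$. For the upper bounds, use
Theorem~\ref{thm:upper} when the minimum is attained by the power of $N$. Otherwise,
answer each query by a call that samples from the conditional law of $\cM$ given the
transcript. Each such call is $2\eps$-DP, so the total is $2T\eps$ in pure DP and
$2T\eps^2$ in zCDP.
\end{proof}

\section{Application to Parallel Composition}

Haney et al.\ identify parallel composition as a common reason for libraries to nest
interactive mechanisms inside filters. Theorem~\ref{thm:count} shows that when the parts
are named one at a time, interactive children are needed for accuracy. In pure DP with
$T=m$, error $O(1/b)$ requires children that can send $\Omega(m)$ messages, even if they
run concurrently.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Upper bounds.} One child can answer $r$ disjoint queries with Laplace noise at the
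cost of one. Splitting the budget among $\lceil T/r\rceil$ children gives error
$O(T/(rb))$.

Alternatively, spend $b/2$ on a Laplace histogram, and use it for all sets of size at most
$\ell$. By Chebyshev's inequality the error is $O(\sqrt\ell/b)$. There are at most
$m/\ell$ larger sets, and the rest of the budget answers them with error
$O(\lceil m/(\ell r)\rceil/b)$. Take $\ell=(m/r)^{2/3}$.

In zCDP, the same two methods with Gaussian noise give errors $O(\sqrt T/b)$ and
$O((\sqrt\ell+\sqrt{m/\ell})/b)$. Take $\ell=\sqrt m$.

\emph{Lower bounds.} Suppose the error is $E$. Use the blocks of \eqref{eq:adv} with
$N=m$, and ask $S_t=\{y\in I_t:\sigma_y=1\}$. For a histogram $x$, take $x_0=x$ and
$x_y=x+e_y$. Let $\psi(u)$ be $u/(E+1)$ clipped to $[-1,1]$. Set
$\phi_t=\psi(a_t-\sum_{i\in S_t}x_i)$, where $a_t$ is the answer. Let $Z_t(x)$ be the
signed error in round $t$ on dataset $x$. The term of $\Adv$ for $y\in I_t$ is
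\[
\E\bigl[\sigma_y\,\psi\bigl(Z_t(x+e_y)+\one[\sigma_y=1]\bigr)\bigr]
-\E\bigl[\sigma_y\,\psi(Z_t(x))\bigr].
\]
Now draw $x$ uniformly from $\{0,\dots,K-1\}^m$, where $K=\lceil12(E+1)\rceil$. The laws
of $x$ and $x+e_y$ are at total variation distance $1/K$. So the average of this term is
at least
\[
\E\bigl[\one[\sigma_y=1]\bigl(\psi(Z_t(x)+1)-\psi(Z_t(x))\bigr)\bigr]-\frac2K
\ \ge\ \frac12\cdot\frac23\cdot\frac1{E+1}-\frac2K\ \ge\ \frac1{12E}.
\]
Here we used that $\psi$ is nondecreasing and that $\psi(u+1)-\psi(u)=1/(E+1)$ for
$|u|\le E$. Hence $\Adv\ge1/(12E)$ for some $x$, and \eqref{eq:adv} gives both lower
bounds. When $\delta\le b^2/(8m)$, the term $2\delta$ is at most $b/m^{1/4}$ and affects
only the constant.
\end{proof}

\end{document}
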